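# ALIASING AND THE BEST POSSIBLE CONSTANT FOR BANDWIDTH SELECTION

Claude

*Autonomous unpublished manuscript*

Fan and Marron found an information bound for selecting the MISE optimal bandwidth which does not depend on the kernel. We determine how far it extends to estimators built on a grid proportional to the bandwidth, such as histograms, frequency polygons and binned spline estimators. Exact local minimax constants are obtained over Sobolev balls of compactly supported densities with $s$ derivatives. For $s>17/4$, second order estimators fall into three classes: the bound is attainable always, exactly when $s>9/2$, or exactly when $s>11/2$. The frequency polygon is in the last class. At the threshold the constant is larger and explicit, and below it the root $n$ rate is impossible. For the frequency polygon with $5/2<s<4$, a selector that is root $n$ consistent at the central density has at least twice the minimax mean squared excess MISE, while a randomly perturbed selector attains the minimax constant.

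**1. Introduction.** Every density estimator has a smoothing parameter, and it is natural to ask how accurately the best value can be learned from the data. For kernel estimators, with the minimizer of the mean integrated squared error (MISE) as target, the answer is precise. Hall and Marron (1991) showed that the relative error cannot be of smaller order than $n^{-1/2}$. Fan and Marron (1992) found the best constant $B(f)$, which is attained by the selectors of Chiu (1991) and of Hall, Sheather, Jones and Marron (1991). Wu and Lin (2000) extended the bound to density derivatives.

These results reduce bandwidth selection to the estimation of integrated squared derivatives. That is why $B(f)$ is free of the kernel, and why $17/4$ derivatives, the threshold of Bickel and Ritov (1988) for $\int (f'')^2$, is the relevant smoothness.

Many common estimators use a grid whose spacing is proportional to the bandwidth. See Scott (1979, 1985) for histograms and frequency polygons, and Jones (1989) for discretized kernel estimators. Their asymptotic MISE has the usual form, and Wand (1997) used this to construct root $n$ rules for the histogram at sufficiently smooth densities. One might expect the whole theory to carry over.

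We show that it does not. The exact MISE contains an aliasing term, which couples the low frequencies of the density with frequencies near those of the grid. Such terms are known in sampling theory, where Blu and Unser (1999) bound them as a remainder, and our decomposition of the bias follows theirs. The aliasing term is negligible for the value of the MISE. But it oscillates rapidly with the bandwidth, so a ripple in the density that no test can detect may move the minimizer by more than $n^{-1/2}$ in relative terms. We calculate the resulting minimax risk, including its constant. We know of no published lower bound that accounts for this effect.

The results are stated and discussed in Section 2, and proved in Section 3.

**2. Main results.** Let $X_1,\dots,X_n$ be i.i.d. with density $g$, and consider

$$\hat g_h(x)=\frac1{nh}\sum_{j=1}^nK\Big(\frac xh,\frac{X_j}h\Big). \tag{2.1}$$

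Here $K$ is bounded and measurable, vanishes when $|x-y|$ is large, and satisfies $K(x+1,y+1)=K(x,y)$. Write $K_hg=E_g\hat g_h$ and $M_g(h)=E_g\|\hat g_h-g\|_2^2$. Let $h_n(g)$ be any minimizer of $M_g$ over $h>0$, and let

$$\Delta_g(h)=\frac{M_g(h)-M_g(h_n(g))}{M_g(h_n(g))}.$$

Fourier transforms are written $\tilde g(t)=\int e^{-itx}g(x)\,dx$.

Two integers describe the estimator. It has *order* $r\ge1$ if, as $u\to0$,

$$e_u(x):=\int K(x,y)e^{iu(y-x)}dy-1=(iu)^rb(x)+O(|u|^{r+1}),\qquad \beta:=\int_0^1b^2>0 .$$

Put $\kappa=\int_0^1\int K(x,y)^2dx\,dy$ and

$$Q_k(u)=\int_0^1e_u(x)\,\overline{e_{u+2\pi k}(x)}\,e^{-2\pi ikx}dx .$$

The *aliasing order* $q$ is the largest of $r,r+1,r+2$ for which $Q_k(u)=O(|u|^q)$ for every $k\ne0$. Define

$$p_k=\lim_{u\to0}\frac{Q_k(u)}{(iu)^q},\qquad P(v)=\Big(\sum_{k\ne0}\frac{|p_k|^2}{|2\pi k|^{2v}}\Big)^{1/2}.$$

The $p_k$ are bounded, and they are not all zero when $q\le r+1$. A convolution kernel $K(x-y)$ has $Q_k=0$ for $k\neq0$, so $q=r+2$.

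Let $|g|_s^2=(2\pi)^{-1}\int|t|^{2s}|\tilde g|^2$. Let $\mathscr F$ consist of the densities on the line that vanish outside a fixed compact interval and have $|g|_s\le L$. Fix $f\in\mathscr F$ such that

$$\Lambda:=(L^2-|f|_s^2)^{1/2}>0,\qquad K_hf\ne f\ \text{ for every }h>0. \tag{2.2}$$

The second condition only excludes densities that are reproduced exactly. Following Fan and Marron, we use Hellinger balls

$$H_n=\{g\in\mathscr F:\|\sqrt g-\sqrt f\|_2\le C_n/\sqrt n\},$$

where $C_n\to\infty$ and $C_n=o(\sqrt n)$. The two risks of a selector $\bar h>0$, which may be randomized, are

$$R_1(\bar h)=\sup_{g\in H_n}E_g\Big(\frac{\bar h}{h_n(g)}-1\Big)^2,\qquad R_2(\bar h)=\sup_{g\in H_n}E_g\Delta_g(\bar h)^2 .$$

With $\theta=\|f^{(r)}\|_2^2$, the usual asymptotic bandwidth and, for $s\ge2r$, the information bound are

$$a=a_n=\Big(\frac{\kappa}{2r\beta\theta n}\Big)^{1/(2r+1)},\qquad B^2=\frac4{(2r+1)^2}\Big(\frac{\int(f^{(2r)})^2f}{\theta^2}-1\Big).$$

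For $r=2$, $B$ is the Fan–Marron constant.

The upper bounds use a version of Chiu's (1991) selector. Put $T=n^{1/(4r+1)}/\log n$, and let $\hat h$ minimize

$$\frac\kappa{nh}+\frac1{2\pi}\int_{-T}^TQ_0(ht)\,\frac{\sum_{j\ne l}\cos t(X_j-X_l)}{n(n-1)}\,dt \tag{2.3}$$

over $c_1\le hn^{1/(2r+1)}\le c_2$. Here $c_1,c_2$ are any positive constants with $c_1<an^{1/(2r+1)}<c_2$. Apart from this, $\hat h$ uses no knowledge of $f$, $s$ or $L$.

THEOREM 1. *Let $s>r+2$. If $q=r+2$, assume also that $s>2r+1/4$. Put $\sigma_n=Bn^{-1/2}$ if $s>2r+1/4$, and $\sigma_n=0$ otherwise. Put $d_n=0$ if $q=r+2$, and otherwise*

$$d_n=\frac{\Lambda\,P(s-1)\,\|xf^{(q)}\|_2}{r(2r+1)\beta\theta}\;a^{\,s+q-2r-1}.$$

*Then*

$$\inf_{\bar h}R_1(\bar h)\sim\sigma_n^2+d_n^2,\qquad \inf_{\bar h}R_2(\bar h)\sim r^2\big(3\sigma_n^4+6\sigma_n^2d_n^2+d_n^4\big),$$

*and $\hat h$ attains both asymptotically.*

For $r=2$ and $q\le3$, $d_n$ has order $n^{-(s+q-5)/5}$. This gives the following classification.

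COROLLARY. *Let $r=2$ and $s>17/4$. Then $n\inf R_1\to B^2$ if and only if $s+q>15/2$. The limit is finite and larger than $B^2$ if $s+q=15/2$, and infinite if $s+q<15/2$.*

When $s+q>15/2$ in the Corollary, Theorem 1 also gives $n^2\inf R_2\to12B^4$. This is the sharp form, in our setting, of the lower bound $4B^4$ in Theorem 2 of Fan and Marron.

All three classes occur. Let $\phi_j$ be the centered B-spline with $\tilde\phi_j(u)=\{\sin(u/2)/(u/2)\}^j$, and take

$$K(x,y)=\sum_{m\in\mathbb Z}\phi_j(x-m)\phi_l(y-m).$$

Here $l=1$ is ordinary binning and $l=2$ is linear binning. With $\Phi(u)=\sum_m\tilde\phi_j(u+2\pi m)^2$, Poisson summation gives, for $k\ne0$,

$$Q_k(u)=\tilde\phi_l(u+2\pi k)\{\tilde\phi_l(u)\Phi(u)-\tilde\phi_j(u)\}-\tilde\phi_l(u)\tilde\phi_j(u+2\pi k).$$

The expression in braces is zero for $j=l=1$, and is $-(j+l)u^2/24+O(u^4)$ for $j\ge2$. Also $\tilde\phi_j(u+2\pi k)\sim\{(-1)^ku/(2\pi k)\}^j$. Hence for $j\ge2$ we have $r=2$ and $q=\min(j,l+2,4)$.

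TABLE 1
*Values of $s$, within the range of Theorem 1, at which the information bound is attained*

| Estimator | $(j,l)$ | $r$ | $q$ | Bound attained |
|---|---|---|---|---|
| Histogram | $(1,1)$ | 1 | 1 | iff $s>7/2$ |
| Frequency polygon | $(2,1)$ | 2 | 2 | iff $s>11/2$ |
| Linearly binned polygon | $(2,2)$ | 2 | 2 | iff $s>11/2$ |
| Cubic spline, ordinary binning | $(4,1)$ | 2 | 3 | iff $s>9/2$ |
| Cubic spline, linear binning | $(4,2)$ | 2 | 4 | for all $s>17/4$ |
| Second order convolution kernel | | 2 | 4 | for all $s>17/4$ |

For example, the frequency polygon has $\kappa=2/3$, $\beta=49/2880$ and $|p_k|=(2\pi k)^{-2}$. At $s=11/2$ its best possible constant is

$$\lim_{n\to\infty} n\inf R_1=B^2+\frac{\zeta(13)}{300\,\beta^3(2\pi)^{13}}\cdot\frac{\Lambda^2\int x^2f''(x)^2dx}{\theta^3}, \tag{2.4}$$

where $\zeta$ is the Riemann zeta function.

When $q=r$ and $s<r+2$, aliasing can create new local minima of the MISE, and the answer takes another form. Let $U$ be uniform on $[-1,1]$ and independent of the data, and put

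$$\check h=\hat h\exp(\delta_nU),\qquad \delta_n=n^{-1/(2r+1)}\log n .$$

THEOREM 2. *Let $q=r$ and $r+1/2<s<r+2$, and put*

$$\gamma_n=\frac{2\Lambda P(s)}{(2r+1)\beta\sqrt\theta}\;a^{\,s-r}.$$

*Then $\inf R_1\sim\gamma_n/r$ and $\inf R_2\sim\gamma_n^2$. Asymptotically, $\check h$ attains both and $\hat h$ attains the first.*

Fan and Marron treat the two risks as closely related measures of the same difficulty. In this range they rank selectors differently, because a selector that varies too little cannot be minimax for $R_2$.

THEOREM 3. *Under the assumptions of Theorem 2, suppose that $1/\bar h-\lambda_n\to0$ in probability under $f$, for some nonrandom $\lambda_n$. Then*

$$\liminf_{n\to\infty}R_2(\bar h)/\gamma_n^2\ge2 .$$

*This applies to $\hat h$, and to every selector with $\bar h/h_n(f)-1=O_P(n^{-1/2})$ under $f$.*

REMARK 1. Unlike $B$, the quantity $d_n$ is not location invariant. It depends on the point about which the grid is dilated, here the origin, and is smallest when that point is the centroid of $(f^{(q)})^2$. See Simonoff and Udina (1997) for a different effect of the anchor position.

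REMARK 2. The ripples responsible for $d_n$ and $\gamma_n$ are bounded in the Hölder norm of order $s$, and change the density by $o(n^{-1/2})$ in Hellinger distance. The effect is therefore not caused by the use of Sobolev norms or of large neighborhoods.

REMARK 3. The results are asymptotic, and the numerical coefficient in (2.4) is small. We do not treat $s=r+2$, $s\le r+1/2$, or $q>r$ with $s<r+2$. Nor do we treat binning on a grid that stays fixed as $h$ varies.

**3. Proof.** We split the MISE into a convex part, whose minimizer can be estimated, and an oscillating part, which is asymptotically linear in the high frequencies of $g$. Five lemmas describe these parts, and the theorems then follow.

We call the settings of Theorems 1 and 2 the *smooth case* and the *rough case*. In both, $s>q$. Write $h=ae^z$ and $\omega=1/h$. Unless stated otherwise, error terms are uniform in $g\in H_n$ and in bounded $z$. The phrase "when $z\to0$" refers to an arbitrary sequence $z_n\to0$.

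The members of $\mathscr F$ are uniformly bounded, so $\|g-f\|_2\to0$. By interpolation, $g\to f$ in every Sobolev norm of order less than $s$. The contribution of any bounded frequency interval to $|g|_s^2$ converges to that of $f$. Hence, for any $t_n\to\infty$,

$$\frac1{2\pi}\int_{|t|>t_n}|t|^{2s}|\tilde g|^2\le\Lambda^2+o(1). \tag{3.1}$$

By compact support, $xg$ and $x^2g$ also have bounded Sobolev norms of order $s$. It follows that $|\tilde g(t)|+|\tilde g'(t)|\le C|t|^{-s}$. Each $u$-derivative of $e_u(x)$ and of $Q_k(u)$ is bounded uniformly in $x$, $u$ and $k$.

The weak derivatives of $f$ of order at most $s$ vanish a.e. on $\{f=0\}$. In particular $B>0$ when $s\ge2r$, since otherwise $(-1)^rf^{(2r)}=\theta1_{\{f>0\}}$ would have a nonzero integral.

Fourier inversion gives $(K_hg-g)(x)=(2\pi)^{-1}\int\tilde g(t)e^{itx}e_{ht}(x/h)\,dt$. Grouping frequencies modulo $2\pi\omega$ and applying Parseval's identity, we obtain

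$$\|K_hg-g\|_2^2=\frac1{2\pi}\int|\tilde g|^2Q_0(ht)\,dt+A_g(\omega), \tag{3.2}$$

where

$$A_g(\omega)=\frac1{2\pi}\sum_{k\ne0}\int\tilde g(t)\,\overline{\tilde g(t+2\pi k\omega)}\,Q_k(t/\omega)\,dt .$$

In the rough case put $F=f^{(r)}$ and $b_k=p_k$. In the smooth case put $F=xf^{(q)}$ and $b_k=2\pi ikp_k$. In both, $b_{-k}=\bar b_k$. Define the linear functional of $g$

$$\ell_g(\omega)=\frac1\pi\operatorname{Re}\sum_{k\ne0}b_k\int_{|t|\le a^{-1/2}}\tilde F(t)\,\overline{\tilde g(t+2\pi k\omega)}\,dt .$$

LEMMA 1. *For all $\omega\ge1$, $|A_g(\omega)|\le C\omega^{-q-s}$. In the rough case, $\omega^qA_g(\omega)=\ell_g(\omega)+o(a^s)$. In the smooth case, $\omega^qA_g'(\omega)=\ell_g(\omega)+o(a^s)$.*

PROOF. Choose a smooth $\chi$ with $\chi(v)+\chi(-1-v)=1$ and with $\chi(v)=1$ for $v\ge-1/3$. Put

$$p_k(u)=\frac{Q_k(u)\,\chi(u/(2\pi k))}{(iu)^q}.$$

Then $p_k(0)=p_k$, and $|p_k(u)|+(1+|u|)|p_k'(u)|\le C$ uniformly in $k$. Since $Q_{-k}(u+2\pi k)=\overline{Q_k(u)}$, the two pieces of the partition of unity make conjugate contributions to $A_g$. Thus

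$$\omega^qA_g(\omega)=\frac1\pi\operatorname{Re}\sum_{k\ne0}\int\widetilde{g^{(q)}}(t)\,p_k(t/\omega)\,\overline{\tilde g(t+2\pi k\omega)}\,dt. \tag{3.3}$$

On the support of the $k$th integrand, $|t+2\pi k\omega|\ge2|k|\omega$. There the last factor has $L_2$ norm at most $C(|k|\omega)^{-s}$, and the first assertion follows.

In the rough case, $\widetilde{g^{(q)}}(t)p_k(t/\omega)-p_k\tilde F(t)1_{\{|t|\le a^{-1/2}\}}$ tends to zero in $L_2$ for each $k$, and its norm is bounded in $k$. Since $\sum|k|^{-s}<\infty$, the second assertion follows.

In the smooth case, substitute $t-2\pi k\omega$ for $t$ in (3.3), differentiate in $\omega$, and substitute back. The first two factors of the integrand become

$$2\pi ik\,\widetilde{xg^{(q)}}(t)\,p_k(t/\omega)+O\big(|k|\omega^{-1}|\widetilde{g^{(q)}}(t)|\big),$$

with the same restriction on the support. Differentiating $\omega^q$ contributes $O(\omega^{-s-1})$. Since now $\sum|k|^{1-s}<\infty$, the same argument applies. □

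If $q\le r+1$, normalize $\ell_g$ by setting

$$\alpha_g(\omega)=\frac{\ell_g(\omega)}{Sa^s},\qquad S=2\Lambda\|F\|_2\Big(\sum_{k\neq0}|b_k|^2|2\pi k|^{-2s}\Big)^{1/2}.$$

If $q=r+2$, set $\alpha_g=0$. With $m_n=(2r+1)\beta\theta a^{2r}$, define

$$\mathcal M_g(z)=\frac{M_g(h)+\|g\|_2^2/n}{m_n},\qquad \Psi_g(z)=\frac1{m_n}\Big(\frac\kappa{nh}+\frac1{2\pi}\int|\tilde g|^2Q_0(ht)\,dt\Big).$$

Let $z_g$ minimize $\Psi_g$ over the search interval of (2.3), and put $\omega_g=e^{-z_g}/a$ and $z_g^*=\log(h_n(g)/a)$. In the smooth case put $\nu_n=\sigma_n+d_n$. Then $n^{-1/2}=O(\nu_n)$ and $\nu_n=o(a)$.

LEMMA 2. (a) *$\Psi_g$ converges, with two derivatives, to $(2re^{-z}+e^{2rz})/(2r+1)$. Hence, for large $n$, $\Psi_g''$ is bounded above and away from zero. Also $z_g\to0$, and $\Psi_g''(z)\to2r$ when $z\to0$.*

(b) *$z_g^*\to0$ and $M_g(h_n(g))\sim m_n$. For each $\epsilon>0$ and large $n$, $\Delta_g(h)$ is bounded away from zero on the whole set $|z|\ge\epsilon$.*

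(c) *In the rough and smooth cases, respectively,*

$$\mathcal M_g(z)=\Psi_g(z)+\gamma_ne^{rz}\alpha_g(\omega)+o(\gamma_n), \tag{3.4}$$

$$\mathcal M_g'(z)=\Psi_g'(z)-2rd_ne^{(q-1)z}\alpha_g(\omega)+o(\nu_n). \tag{3.5}$$

PROOF. The function $Q_0$ is smooth, with bounded derivatives, and $Q_0(u)\sim\beta u^{2r}$ at zero. So $Q_0(ht)/m_n$ and its first two $z$-derivatives are bounded by $Ct^{2r}$. They converge locally uniformly to $e^{2rz}t^{2r}/\{(2r+1)\theta\}$ and its derivatives. This proves (a).

With $V(y)=\int K(x,y)^2dx$,

$$M_g(h)=\frac1{nh}\int V(\omega y)g(y)\,dy-\frac1n\|K_hg\|_2^2+\|K_hg-g\|_2^2 .$$

Expanding the periodic function $V$ in a Fourier series shows that the first integral is $\kappa+O(h^s)$ for all $h\le1$. In the smooth case its $z$-derivative is $O(h^{s-1})$. The operators $K_h$ are uniformly bounded on $L_2$. By (3.2) and Lemma 1, therefore,

$$M_g(h)\sim\frac\kappa{nh}+\beta\theta h^{2r}\quad\text{whenever }h\to0\text{ and }n\to\infty .$$

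The function $\|K_hf-f\|_2$ is continuous in $h$, is positive by (2.2), and tends to $\|f\|_2$ as $h\to\infty$. So for each $\epsilon>0$ and large $n$, $M_g(h)$ is bounded away from zero on $h\ge\epsilon$. These two facts give (b).

For (c), observe that $\|K_hg\|_2^2-\|g\|_2^2$ has the expansion (3.2) with $Q_k$ replaced by

$$Q_k(u)+2\int_0^1e_u(x)e^{-2\pi ikx}dx .$$

The term $k=0$ and its $z$-derivative are $O(a^r)$. For $k\ne0$, one of $|t|$ and $|t+2\pi k\omega|$ is at least $\pi|k|\omega$. By the Cauchy–Schwarz inequality, the $k$th term is $O((|k|\omega)^{-s})$ and its $z$-derivative is $O((|k|\omega)^{1-s})$.

Since $1/(nm_n)=O(a)$, the function $\mathcal M_g-\Psi_g-A_g/m_n$ is $O(a^s+a^{r+1})$, which is $o(\gamma_n)$ in the rough case. In the smooth case its derivative is $O(a^{r+1})=o(n^{-1/2})$. Now apply Lemma 1, using $d\omega/dz=-\omega$. When $q=r+2$, the derivative of $A_g/m_n$ is $O(a^{s-r+1})=o(n^{-1/2})$. □

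LEMMA 3. (a) *$\alpha_g=O(1)$ and $\alpha_f=o(1)$. When $z\to0$, $|\alpha_g(\omega)|\le1+o(1)$.*

(b) *If $\omega-\omega'\to0$, then $\alpha_g(\omega)-\alpha_g(\omega')\to0$.*

(c) *In the rough case, the integral of $\alpha_g(e^{-z}/a)^2$ over any bounded $z$-interval is $O(a)$.*

PROOF. The intervals $2\pi k\omega+[-a^{-1/2},a^{-1/2}]$ are disjoint, and on them $|t|\sim2\pi|k|\omega$, uniformly in $k\ne0$. The Cauchy–Schwarz inequality in $(k,t)$ and (3.1) give $|\ell_g(\omega)|\le(S+o(1))\omega^{-s}$. For $g=f$ the left side of (3.1) tends to zero. This proves (a).

For (b), shift the variable so that $\omega$ appears only in the truncated $\tilde F$. The $k$th term of $\alpha_g(\omega)-\alpha_g(\omega')$ is at most $C|b_k||k|^{-s}$ times the $L_2$ distance between the truncated $\tilde F$ and its translate by $2\pi k(\omega-\omega')$. This distance is bounded, and it tends to zero for each $k$.

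For (c), $\tilde F$ is integrable because $s-r>1/2$. By Minkowski's inequality, the norm of $\ell_g$ in $L_2(d\omega)$ over the corresponding range is at most $C\|\tilde F\|_1\sum_{k\ne0}(a/|k|)^s=O(a^s)$. Finally $|dz|=d\omega/\omega\le Ca\,d\omega$. □

The next lemma constructs the least favorable densities. Let $\eta$ be a smooth function with compact support in $\{f>0\}$ and $\int\eta=0$. For fixed real $\mu$, put $f_\mu=f+\mu n^{-1/2}\eta$. Then $f_\mu\in H_n$ for large $n$, and $\alpha_{f_\mu}=o(1)$.

LEMMA 4. *Let $q\le r+1$ and $0<\epsilon<1$. There are a continuous function $\Gamma$, with $\Gamma(0)>1-\epsilon$ and $\Gamma(\pm\infty)=0$, and functions $w_\lambda$ with the following properties whenever $a\lambda\to1$.*

(a) *When $z\to0$, $\alpha_{w_\lambda}(\omega)=\Gamma(\omega-\lambda)+o(1)$.*

(b) *Let $g=f_\mu+w$, where either $w=\pm w_\lambda$, or $w=(w_\lambda-w_{\lambda'})/\sqrt2$ with $a\lambda'\to1$ and $|\lambda-\lambda'|\to\infty$. Then $g\in H_n$ for large $n$, and $z_g=z_{f_\mu}+O(a^{2(s-r)})$. The total variation distance between the laws of the sample under $g$ and $f_\mu$ tends to zero.*

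PROOF. Let $\xi$ be real and smooth, with compact support in $\{f>0\}$. Put $v_k=b_k|2\pi k|^{-2s}$ and, with sums over $0<|k|\le N$,

$$w_\lambda(x)=a^s\frac d{dx}\Big(\xi(x)\sum_k\frac{v_ke^{2\pi ik\lambda x}}{2\pi ik\lambda}\Big),\qquad \tilde w_\lambda(t)=a^s\sum_kv_k\frac t{2\pi k\lambda}\tilde\xi(t-2\pi k\lambda).$$

Thus $w_\lambda$ is real and has integral zero. Its transform consists of finitely many rapidly decreasing bumps whose centers move apart. Consequently

$$|w_\lambda|_s^2\to\Lambda_0^2:=\|\xi\|_2^2\sum_k|b_k|^2|2\pi k|^{-2s}.$$

When $\omega/\lambda\to1$, only the $k$th bump contributes asymptotically to the $k$th term of $\ell_{w_\lambda}$. Parseval's identity gives (a) with

$$\Gamma(y)=\frac2S\operatorname{Re}\sum_kb_k\bar v_k\int F(x)\xi(x)e^{2\pi ikyx}dx .$$

This function is continuous and vanishes at infinity. Since $F=0$ a.e. on $\{f=0\}$, we may take $N$ large and $\xi$ close in $L_2$ to a positive multiple of $F$, with $\Lambda_0$ just below $\Lambda$. Then $\Gamma(0)>1-\epsilon$.

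In (b), the functions $f_\mu$, $w_\lambda$ and $w_{\lambda'}$ are asymptotically orthogonal for $|\cdot|_s$. So $|g|_s^2\to|f|_s^2+\Lambda_0^2<L^2$. Also $\|w\|_\infty=O(a^s)$, and $f$ is bounded away from zero on the support of $\xi$. Hence $g$ is a density at Hellinger distance $O(a^s)$ from $f_\mu$. This distance is $o(n^{-1/2})$ because $s>r+1/2$. Membership in $H_n$ and the total variation assertion follow.

Finally, $\tilde w$ is smaller than any power of $a$ on $|t|\le\lambda$. Therefore

$$|\Psi_g'-\Psi_{f_\mu}'|\le C\int t^{2r}\big(|\tilde f_\mu||\tilde w|+|\tilde w|^2\big)dt=O(a^{2(s-r)}),$$

and Lemma 2(a) gives the assertion about $z_g$. □

Write $\hat z=\log(\hat h/a)$, and let $\|Y\|_{(4)}=(E_gY^4)^{1/4}$.

LEMMA 5. (a) *$\|\hat z-z_g\|_{(4)}=O(n^{-1/2})+o(a^{s-r})$.*

(b) *If $s>2r+1/4$, then along any sequence $g\in H_n$, $\sqrt n(\hat z-z_g)$ converges to $N(0,B^2)$ in law, with uniformly integrable fourth powers.*

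(c) *Under $f$, $\hat z-z_n^\circ=o_P(a)$ for some nonrandom $z_n^\circ$.*

PROOF. Let $\hat\Psi$ be (2.3) divided by $m_n$, and let $\Xi=\hat\Psi'-\Psi_g'$. From $\hat\Psi(\hat z)\le\hat\Psi(z_g)$ and Lemma 2(a),

$$|\hat z-z_g|\le C\sup|\Xi|\le C\Big(|\Xi(0)|+\int|\Xi'|\,dz\Big), \tag{3.6}$$

where $z$ ranges over the search interval. Each of $\Xi(z)$ and $\Xi'(z)$ is the error in estimating $(2\pi)^{-1}\int W|\tilde g|^2$, for an even $W$ with $|W(t)|\le Ct^{2r}$. The estimator is the $U$-statistic with kernel $G(x-y)$, where $\tilde G=W1_{[-T,T]}$. We bound the three terms of its Hoeffding decomposition.

The bias is $O(T^{-2(s-r)})$. This is $o(a^{s-r})$, and it is $o(n^{-1/2})$ when $s>2r+1/4$.

The linear term is a centered sample mean of $2G*g$. Any function $v$ with spectrum in $[-T,T]$ has $\|v\|_\infty^2\le CT\|v\|_2^2$. Since $g$ is bounded and $T\le n$, the centered sample mean of $v$ has norm $\|\cdot\|_{(4)}$ at most $Cn^{-1/2}\|v\|_2$. So the linear term has norm at most

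$$Cn^{-1/2}T^{(2r-s)_+}\le C\big(n^{-1/2}+T^{-2(s-r)}\big).$$

Here we used $n^{-1/2}T^{2r-s}\le T^{2r}/n+T^{-2(s-r)}$.

In the fourth moment of the degenerate term, a product has zero mean unless each index occurs at least twice. Products with four distinct indices have mean $O(\|G\|_2^4)$, and the others have mean $O(\|G\|_\infty^2\|G\|_2^2)$. The norm of this term is therefore $O(\|G\|_2/n)=O(T^{2r+1/2}/n)=o(n^{-1/2})$. Together with (3.6), this proves (a).

For (c), repeat the argument with $E_f\hat\Psi$ in place of $\Psi_g$. This function also satisfies Lemma 2(a), and now there is no bias. Its minimizer $z_n^\circ$ satisfies

$$\|\hat z-z_n^\circ\|_{(4)}\le Cn^{-1/2}T^{r-1/2}\le Cn^{-(r+1)/(4r+1)}=o(a).$$

For (b), put

$$\psi=-\frac{2(-1)^rf^{(2r)}}{(2r+1)\theta},$$

so that $\operatorname{Var}_f\psi(X_1)=B^2$. Let $Y_n$ be the centered sample mean of the function with transform $\tilde\psi1_{[-T,T]}$. Its summands are $O(T^{1/2})=o(\sqrt n)$, so $\sqrt nY_n$ converges to $N(0,B^2)$ together with its fourth moment. Since $g\to f$ in the Sobolev norm of order $2r$, the convergence of the weights in the proof of Lemma 2(a) and the preceding bounds give

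$$\Big\|\sup_z|\Xi(z)+2re^{2rz}Y_n|\Big\|_{(4)}=o(n^{-1/2}).$$

With probability tending to one, $\hat z$ is an interior point, and then $\Psi_g'(\hat z)=-\Xi(\hat z)$. Hence $\hat z-z_g=Y_n+o_P(n^{-1/2})$. The first inequality in (3.6) gives uniform integrability. □

PROOF OF THEOREM 1. By (3.5), $\mathcal M_g'=\Psi_g'+O(\nu_n)$. Lemma 2 then gives $z_g^*-z_g=O(\nu_n)$ and, for bounded $z$,

$$c(z-z_g^*)^2-C\nu_n^2\le\Delta_g(h)\le C(z-z_g^*)^2+C\nu_n^2, \tag{3.7}$$

with $c>0$. If $z-z_g=O(\nu_n)$, then $\omega-\omega_g\to0$, because $\nu_n=o(a)$. For such $z$, (3.5) and Lemma 3(b) yield

$$\mathcal M_g'(z)=2r\{z-z_g-d_n\alpha_g(\omega_g)\}+o(\nu_n).$$

Consequently, still for $z-z_g=O(\nu_n)$,

$$z_g^*=z_g+d_n\alpha_g(\omega_g)+o(\nu_n),\qquad \Delta_g(h)=r(z-z_g^*)^2+o(\nu_n^2). \tag{3.8}$$

Passing to subsequences, assume that $\sigma_n/\nu_n\to\sigma$ and $d_n/\nu_n\to d$. Let $Z$ be standard normal. We must show that the minimax values of $R_1/\nu_n^2$ and $R_2/(r^2\nu_n^4)$ tend to $E(\sigma Z+d)^j$, with $j=2$ and $j=4$ respectively.

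For the upper bound, take any sequence $g\in H_n$ along which $\alpha_g(\omega_g)$ converges, say to $\alpha$. By Lemma 3(a), $|\alpha|\le1$. By Lemma 5 and (3.8), $(\hat z-z_g^*)/\nu_n$ converges in law to $\sigma Z-\alpha d$, with uniformly integrable fourth powers. When $s\le2r+1/4$ this uses Lemma 5(a), together with $d_n\ge ca^{s-r}$ and $n^{-1/2}=o(d_n)$. By (3.7) and (3.8), the normalized risks of $\hat h$ tend to $E(\sigma Z-\alpha d)^j\le E(\sigma Z+d)^j$.

For the lower bound, use $g=f_\mu\pm w_\lambda$ with $\lambda=\omega_f$. Omit $w_\lambda$ if $d=0$, and use only $\mu=0$ if $\sigma=0$. If $\sigma>0$, the convergence of the weights in the proof of Lemma 2(a) gives, when $z\to0$,

$$\Psi_{f_\mu}'(z)-\Psi_f'(z)=-2r\mu n^{-1/2}\int\psi\eta+o(n^{-1/2}).$$

Hence $z_{f_\mu}-z_f=\mu n^{-1/2}\int\psi\eta+o(n^{-1/2})$. If $d>0$, then $a^{2(s-r)}=o(d_n)$. Thus Lemma 4 and (3.8) give

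$$(z_g^*-z_f)/\nu_n\to\mu\tau\pm d',$$

where $\tau=\sigma B^{-1}\int\psi\eta$ and $d'=d\,\Gamma(0)$. These are read as zero when $\sigma=0$ and $d=0$, respectively.

For an arbitrary selector put $Y=\{\log(\bar h/a)-z_f\}/\nu_n$, and fix $N>0$. By (3.7), (3.8) and Lemma 2(b), the normalized loss truncated at $2N$ differs from $(Y-\mu\tau\mp d')^j\wedge2N$ by $o(1)$, uniformly in $Y$. By Lemma 4(b), its expectation may be calculated under $f_\mu$ with error $o(1)$. The average of the risks for the two signs is therefore at least

$$E_{f_\mu}\{\rho(Y-\mu\tau)\wedge N\}-o(1),\qquad \rho(x)=\tfrac12\{(x-d')^j+(x+d')^j\}.$$

The function $\rho$ is even and increasing in $|x|$. If $\sigma=0$, use $\rho\ge d'^j$, and let $N\to\infty$ and $\epsilon\to0$.

If $\sigma>0$, the family $f_\mu$ is locally asymptotically normal with information $I=\int\eta^2/f$. For a bounded continuous even loss that is nondecreasing in $|x|$, the Hájek–Le Cam theorem bounds the risk of estimating $\mu\tau$ by the expected loss of $\tau Z/\sqrt I$ [van der Vaart and Wellner (1996), Theorem 3.11.5]. That is, with $D$ ranging over finite sets,

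$$\sup_D\liminf_{n\to\infty}\max_{\mu\in D}E_{f_\mu}\{\rho(Y-\mu\tau)\wedge N\}\ge E\{\rho(\tau Z/\sqrt I)\wedge N\}.$$

The scores $\eta/f$ are dense among the mean zero functions in $L_2(f)$. So $\tau/\sqrt I$ can be made arbitrarily close to $\sigma$. Letting $N\to\infty$ and $\epsilon\to0$ gives $E(\sigma Z+d)^j$. □

PROOF OF THEOREM 2. Since $s-r<2$, we have $\delta_n^2=o(\gamma_n)$. Also $a=o(\delta_n)$. By Lemma 2, when $z\to0$,

$$\mathcal M_g(z)-\Psi_g(z_g)=(r+o(1))(z-z_g)^2+\gamma_n\{\alpha_g(\omega)+o(1)\}. \tag{3.9}$$

We begin with the upper bounds. By Lemma 3(c), there is a point within $\delta_n$ of $z_g$ at which $\alpha_g=o(1)$. There (3.9) is $o(\gamma_n)$. Comparing with the minimizer $z_g^*$ and using Lemma 3(a), we get

$$r(z_g^*-z_g)^2\le(1+o(1))\gamma_n .$$

Put $\check z=\log(\check h/a)$. By Lemma 5(a), both $\|\hat z-z_g\|_{(4)}^2$ and $\|\check z-z_g\|_{(4)}^2$ are $o(\gamma_n)$. This proves $R_1\le(1+o(1))\gamma_n/r$ for both selectors.

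Next, $\mathcal M_g(z_g^*)\ge\Psi_g(z_g)-(1+o(1))\gamma_n$. So (3.4) gives

$$\Delta_g(\check h)\le(1+o(1))\gamma_n+C(\check z-z_g)^2+C\gamma_n|\alpha_g(1/\check h)| .$$

Conditioning on the data and applying Lemma 3(c), we find $E_g\alpha_g(1/\check h)^2\le Ca/\delta_n\to0$. Hence $R_2(\check h)\le(1+o(1))\gamma_n^2$.

For the lower bound on $R_1$, fix $y>0$ with $ry^2<\Gamma(0)$. For either sign, put

$$z^\pm=z_f\pm y\sqrt{\gamma_n},\qquad \lambda=e^{-z^\pm}/a,\qquad g=f-w_\lambda .$$

By Lemma 4, the value of (3.9) at $z^\pm$ is $\gamma_n\{ry^2-\Gamma(0)+o(1)\}$. The value at $z_g^*$ is no larger, so $\Gamma(1/h_n(g)-\lambda)$ is bounded away from zero. Since $\Gamma$ vanishes at infinity, $1/h_n(g)-\lambda=O(1)$. Thus $z_g^*=z^\pm+O(a)=z^\pm+o(\sqrt{\gamma_n})$.

Both sample laws are within total variation distance $o(1)$ of the law under $f$. Averaging the two truncated risks, as in the proof of Theorem 1, gives $\liminf R_1/\gamma_n\ge y^2$ for every selector. Let $ry^2\uparrow\Gamma(0)$ and $\epsilon\to0$.

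For the lower bound on $R_2$, fix $N$, and put $\lambda_i=\omega_f+i\log n$ and $g_i=f-w_{\lambda_i}$ for $i=1,\dots,N$. The value of $z$ corresponding to $\omega=\lambda_i$ is $z_f+O(\delta_n)$. For $g=g_i$, (3.9) there equals $-\gamma_n\{\Gamma(0)+o(1)\}$. By (3.9) and Lemmas 2(b) and 4(a), it follows that

$$\Delta_{g_i}(h)\ge\gamma_n\{\Gamma(0)-o(1)\}\quad\text{uniformly over }|1/h-\lambda_i|\ge\tfrac12\log n .$$

The $N$ events $\{|1/\bar h-\lambda_i|<\frac12\log n\}$ are disjoint. One of them has probability at most $1/N$ under $f$, and hence at most $1/N+o(1)$ under the corresponding $g_i$. Therefore $\liminf R_2/\gamma_n^2\ge(1-1/N)\Gamma(0)^2$. Let $N\to\infty$ and $\epsilon\to0$. □

PROOF OF THEOREM 3. Along any subsequence on which $a\lambda_n$ stays away from 1, Lemma 2(b) shows that $R_2(\bar h)$ stays away from zero. So assume $a\lambda_n\to1$. Choose $\lambda_n'\in\{\omega_f-\log n,\ \omega_f+\log n\}$ with $|\lambda_n'-\lambda_n|\ge\log n$, and put

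$$g=f+\frac{w_{\lambda_n}-w_{\lambda_n'}}{\sqrt2}.$$

By Lemma 4(b), $g\in H_n$, and $1/\bar h-\lambda_n\to0$ in probability under $g$ as well. By Lemma 4(a), $\alpha_g(1/\bar h)\to\Gamma(0)/\sqrt2$ in probability, while $\alpha_g(\lambda_n')\to-\Gamma(0)/\sqrt2$. The quadratic term in (3.9) is nonnegative at $\omega=1/\bar h$ and is $o(\gamma_n)$ at $\omega=\lambda_n'$. Hence

$$\Delta_g(\bar h)\ge\gamma_n\{\sqrt2\,\Gamma(0)-o_P(1)\}.$$

Thus $\liminf R_2(\bar h)/\gamma_n^2\ge2\Gamma(0)^2$, and we let $\epsilon\to0$. The last assertion of the theorem follows from Lemma 5(c) and from $n^{-1/2}=o(a)$. □

## REFERENCES

BICKEL, P. J. and RITOV, Y. (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

BLU, T. and UNSER, M. (1999). Quantitative Fourier analysis of approximation techniques. I. Interpolators and projectors. *IEEE Trans. Signal Process.* **47** 2783–2795.

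CHIU, S.-T. (1991). Bandwidth selection for kernel density estimation. *Ann. Statist.* **19** 1883–1905.

FAN, J. and MARRON, J. S. (1992). Best possible constant for bandwidth selection. *Ann. Statist.* **20** 2057–2070.

HALL, P. and MARRON, J. S. (1991). Lower bounds for bandwidth selection in density estimation. *Probab. Theory Related Fields* **90** 149–173.

HALL, P., SHEATHER, S. J., JONES, M. C. and MARRON, J. S. (1991). On optimal data-based bandwidth selection in kernel density estimation. *Biometrika* **78** 263–269.

JONES, M. C. (1989). Discretized and interpolated kernel density estimates. *J. Amer. Statist. Assoc.* **84** 733–741.

SCOTT, D. W. (1979). On optimal and data-based histograms. *Biometrika* **66** 605–610.

SCOTT, D. W. (1985). Frequency polygons: Theory and application. *J. Amer. Statist. Assoc.* **80** 348–354.

SIMONOFF, J. S. and UDINA, F. (1997). Measuring the stability of histogram appearance when the anchor position is changed. *Comput. Statist. Data Anal.* **23** 335–353.

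VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

WAND, M. P. (1997). Data-based choice of histogram bin width. *Amer. Statist.* **51** 59–64.

WU, T.-J. and LIN, Y. (2000). Information bound for bandwidth selection in kernel estimation of density derivatives. *Statist. Sinica* **10** 457–473.
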